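# Dissimilarity Data Whose Neural Gas Optimum Is Lost in Every Euclidean Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

For k-means, every dissimilarity matrix can be replaced by a Euclidean one with the same optimal clusterings, by adding a constant off the diagonal. Hammer and Hasenfuss extended this approximately to neural gas (NG) with a logarithmically small neighborhood range λ. We show that this restriction cannot be lifted by any Euclidean embedding. For every fixed integer ratio m/k ≥ 2 of points to prototypes, and for λ between a large multiple of 1/ln m and any fixed bound, we construct arbitrarily large nonmetric data sets with dissimilarities in [1, m]. However the points are placed in Euclidean space, provided they do not all coincide, every optimal NG solution of the placed points is suboptimal for the original data by a factor m^c. Here c > 0 depends only on the ratio and on the bound for λ. For such dissimilarities, the additive shift loses only a factor 1 + O(1/m) if λ ≤ 1/(3 ln m), so the threshold for λ is tight up to a constant factor. For squared metric distances and bounded λ, we show that an embedding with constant loss always exists. The additive shift, in contrast, has unbounded loss at fixed λ, as k grows, on samples from every non-Euclidean atomless distribution on a compact metric space.

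**Keywords:** neural gas, proximity data, constant shift embedding, expander graphs, lower bounds

## 1 Introduction

Topographic maps describe a data set by prototypes together with a neighborhood structure. In neural gas (NG) [10], every data point ranks all prototypes and attracts each of them with a strength which decays exponentially in its rank. The rate of decay is set by the neighborhood range λ, and k-means is the limit λ → 0. Many data sets come as pairwise dissimilarities which do not stem from Euclidean vectors. One can then work on the given matrix, as relational NG does [4], or first replace it by a Euclidean matrix. Numerous corrections of the latter kind are in use, such as shifting, clipping or flipping eigenvalues [12, 16].

For k-means, the choice does not affect the optimum. Roth, Laub, Kawanabe and Buhmann [15] proved that adding a large constant to all off-diagonal entries gives Euclidean data with the same optimal partitions, see also [7]. This operation is known as constant shift embedding or spread transformation [5]. Hammer and Hasenfuss [4, Theorem 12] extended the invariance to NG, up to an error ε, for λ ≤ 1/ln(md₀k/(2ε)). Here m is the number of points, k the number of prototypes and d₀ the shift. They also found experimentally that the shift leads their algorithms to worse local optima. It remains to ask whether the restriction on λ is caused by the analysis, by the particular embedding, or by Euclidean geometry itself.

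Known limits of Euclidean embeddings do not answer this question. Expanders cannot be embedded with small distortion [8], but the k-means result applies to expanders as well: preserving an optimum is much easier than preserving distances. Lower bounds on the dimension of neighborhood preserving embeddings [18] do not apply either, since the dimension is unrestricted here. Indeed, we allow the embedding to be designed with unlimited effort and with an optimal solution already in hand. We are not aware of an earlier lower bound in this setting.

We show that the obstacle is Euclidean geometry. Our main result, Theorem 7, gives nonmetric dissimilarities in [1, m] for which no ranking within a factor m^c of the optimum is optimal for any nonconstant Euclidean configuration. It holds for a fixed ratio m/k and for bounded λ above a constant multiple of 1/ln m. In fact, each such ranking can be improved in Euclidean space by relocating one prototype. The reason is related to the formation of hubs in high dimensional data [13]. Our data force the neighborhoods to form an expander, and in Euclidean space such neighborhoods cannot compete with a prototype at the center of the data.

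We first fix notation and examine the spread transformation. We then prove the lower bound for arbitrary embeddings. Finally, we show that the triangle inequality rules out such examples.

## 2 Neural Gas

A dissimilarity matrix $D=(d_{jj'})\in\mathbb R^{m\times m}$ is symmetric and nonnegative with zero diagonal. It is *Euclidean* if $d_{jj'}=\|x^j-x^{j'}\|^2$ for some vectors $x^j$. By Schoenberg's criterion [17], this holds if and only if $v^tDv\le 0$ for all $v$ with $\sum_jv_j=0$.

A *ranking* $\kappa=(k_{ij})$ specifies, for every point $j$, a bijection $i\mapsto k_{ij}$ from the $k$ prototypes to $\{0,\dots,k-1\}$. Put
$$q=e^{-1/\lambda},\qquad h_{ij}=q^{k_{ij}},\qquad S_i=\sum_jh_{ij},\qquad C=\sum_{r=0}^{k-1}q^r .$$
Note that $C\le 1/(1-q)\le1+\lambda$. The dual NG cost function of [4] is
$$E(\kappa,D)=\sum_i\frac1{4S_i}\sum_{j,j'}h_{ij}h_{ij'}d_{jj'} .$$
Its minimum over all rankings is denoted by $\mathrm{OPT}(D)$.

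For Euclidean points, define $F(\kappa,w)=\sum_{i,j}h_{ij}\|x^j-w^i\|^2$. For fixed $\kappa$, this is minimized by the centroids $w(\kappa)^i=\sum_jh_{ij}x^j/S_i$, and the minimum is twice the dual cost [2, 4].

We call $\kappa$ *stable* for the points $x^j$ if
$$F(\kappa',w')\ge F(\kappa,w(\kappa))$$
for every ranking $\kappa'$ and every $w'$ which differs from $w(\kappa)$ in at most one prototype. This is the analogue of single swap optimality for k-means [6]. Every optimal ranking of a Euclidean matrix is stable. In a stable ranking, every point lists the centroids in order of nondecreasing distance.

## 3 Spread Transformation

Let $\tilde D$ result from $D$ by adding $d_0\ge0$ to all off-diagonal entries. Expanding the cost as in [4] and using $\sum_iS_i=Cm$ gives
$$E(\kappa,\tilde D)=E(\kappa,D)+\frac{d_0}4\bigl(Cm-k+\Phi(\kappa)\bigr),\qquad \Phi(\kappa)=\sum_i\frac1{S_i}\sum_jh_{ij}(1-h_{ij})\ge0. \tag{1}$$

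### Small Neighborhood Range

The following is a version of [4, Theorem 12] in terms of optima. We include it as the benchmark for our lower bound.

**Theorem 1** *Assume that the off-diagonal entries of $D$ lie in $[1,m]$, that $k\le m/2$, and that $\lambda\le1/(3\ln m)$. Let $d_0\ge0$ be the smallest shift which makes $\tilde D$ Euclidean. Then every optimal ranking $\kappa$ for $\tilde D$ satisfies $E(\kappa,D)\le(1+12/m)\,\mathrm{OPT}(D)$.*

**Proof:** We have $q\le m^{-3}$, and Schoenberg's criterion gives $d_0\le m^2$. Applying (1) to the zero matrix with shift 1 shows $\mathrm{OPT}(D)\ge(m-k)/4\ge m/8$.

For any ranking, let $n_i$ be the number of points which give rank 0 to prototype $i$, and let $B_i=S_i-n_i$. Then $\sum_iB_i\le2mq$. Let $W_i\le mn_i/4$ be the dual k-means cost of these $n_i$ points, with $W_i=0$ if $n_i=0$. The $i$th term of $E$ equals $n_iW_i/S_i$ plus a number in $[0,mB_i/2]$. Hence $|E-\sum_iW_i|\le m^2q$.

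Splitting a uniformly random point off a cluster does not increase the expected k-means cost. Thus some ranking $\kappa^\circ$ which minimizes $\sum_iW_i$ has all $n_i\ge1$, and so $\Phi(\kappa^\circ)\le2mq$. By (1),
$$E(\kappa,D)\le E(\kappa^\circ,D)+m^3q/2\le\mathrm{OPT}(D)+2m^2q+m^3q/2 ,$$
which gives the claim. □

### Fixed Neighborhood Range

For fixed λ, the term Φ rewards rankings in which a few prototypes are neighbors of all points. This affects every non-Euclidean source of the following kind.

**Theorem 2** *Let $P$ be an atomless probability measure with full support on a compact metric space $(X,\rho)$. Assume that $\rho^2$ is not Euclidean on some finite subset. Let $D$ consist of the squared distances of the first $m$ points of an i.i.d. sample, and fix $\lambda>0$.*

*There is $\gamma>0$ such that, almost surely, the following holds for all large $m$. For every $2\le k\le m/2$ and every shift which makes $\tilde D$ Euclidean, all optimal rankings $\kappa$ for $\tilde D$ satisfy $E(\kappa,D)\ge\gamma m$. In contrast, $\mathrm{OPT}(D)/m\to0$ as $k\to\infty$, uniformly in $m$.*

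**Proof:** Scale the diameter to 1. There are points $z_1,\dots,z_t$ and reals $c_a$ with $\sum c_a=0$, $\sum c_a^2=1$ and $\sum c_ac_{a'}\rho(z_a,z_{a'})^2=2\theta>0$. Take disjoint balls around these points, so small that replacing centers by points of their balls changes squared distances by at most $\theta/t$. For some $\beta>0$, each ball eventually contains at least $n=\lceil\beta m\rceil$ sample points. Let $v$ equal $c_a$ on $n$ sample points of ball $a$, for every $a$, and 0 elsewhere. Then
$$0\ge v^t\tilde Dv\ge\theta n^2-d_0n ,$$
so $d_0\ge\theta\beta m$.

Number the prototypes from 0 and define a ranking $\kappa^\circ$ as follows. At least $\frac m2(1-\sqrt q)q^{i/2}$ points give rank 0 to prototype $i$, which is possible because $k\le m/2$. Every point lists the remaining prototypes by increasing number. Every rank of prototype $i$ is then 0 or at least $i$, so
$$\Phi(\kappa^\circ)\le\sum_i\frac{2q^{i/2}}{1-\sqrt q}\le\frac2{(1-\sqrt q)^2}.$$
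Since $E(\kappa^\circ,D)\le Cm/4$, equation (1) bounds $\Phi(\kappa)$ by the constant $\Phi_0=2(1-\sqrt q)^{-2}+(1+\lambda)/(\theta\beta)$.

The assignments of rank 1 alone give $\Phi(\kappa)\ge q(1-q)m/\max_iS_i$. So some prototype has $S_i\ge\eta m$, where $\eta=q(1-q)/\Phi_0$. Cover $X$ by finitely many open sets of measure less than $\eta/2$, and choose $\delta>0$ such that every ball of radius $\delta$ lies in one of them. Eventually, every such ball contains at most $\eta m/2$ sample points. Prototype $i$ therefore contributes at least $S_i\delta^2/8\ge\eta\delta^2m/8$ to $E(\kappa,D)$.

For the last claim, take any $\delta'>0$ and a $\delta'$-net with $T$ points. Place at least $\lfloor k/T\rfloor$ prototypes at each net point and rank by distance. The inequality $\rho(x,x')^2\le2\rho(x,c)^2+2\rho(x',c)^2$ gives $\mathrm{OPT}(D)\le(1+\lambda)\,m\,(\delta'^2+q^{\lfloor k/T\rfloor})$. □

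## 4 Nonmetric Data

We now turn to arbitrary embeddings. Fix an integer $s\ge2$ and a number $\lambda_0>0$. Put
$$\varepsilon=\frac1{100\,s(1+\lambda_0)} .$$
Choose a prime $p\equiv1\pmod4$ such that $\ell=p+1$ satisfies $\sqrt\ell\ge2000/\varepsilon$, and let $L=2\ell$. These numbers are constants throughout this section.

### Construction of the Data

We use the following result of Lubotzky, Phillips and Sarnak [9]. For such $p$, there are connected bipartite $(p+1)$-regular graphs of arbitrarily large size and girth whose eigenvalues, apart from $\pm(p+1)$, have absolute value at most $2\sqrt p$. We call the vertices on the two sides *clouds* and *sites*. Further edges are added by a switching argument in the manner of Erdős and Sachs [3].

**Theorem 3** *For infinitely many $N$, there are edge-disjoint perfect matchings $\sigma_0,\dots,\sigma_{L-1}$ from $N$ clouds to $N$ sites whose union has girth at least 8, with the following property. Call a pair of clouds $(y,z)$ a link if $\sigma_a(y)=\sigma_0(z)$ for some $a<\ell$. Then all Euclidean vectors $u_y,v_z$ of norm at most 1 with $\sum_yu_y=0$ satisfy*
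$$\Bigl|\sum_{\text{links }(y,z)}\langle u_y,v_z\rangle\Bigr|\le2\sqrt\ell\,N. \tag{2}$$

**Proof:** Split a large graph from [9] into perfect matchings $\sigma_0,\dots,\sigma_{\ell-1}$. The eigenvalue bound, applied to each coordinate, gives (2).

We add the other matchings one at a time. Take a largest matching $M$ of new edges which keeps the girth at least 8, and suppose that a cloud $y$ and a site $\omega$ are unmatched. In the enlarged graph, the set $U$ of vertices within distance 6 of $y$ or $\omega$ has at most $2L^7$ elements. Every unmatched site lies in $U$, since it could otherwise be matched to $y$. For large $N$, some edge $y'\omega'\in M$ therefore avoids $U$.

Replace this edge by $y\omega'$ and $y'\omega$. A cycle through one of these two edges contains a path of old edges from $\{y,\omega\}$ to $\{y',\omega'\}$, or from $y'$ to $\omega'$ avoiding the removed edge. Such a path has length at least 7. We have found a larger admissible matching, a contradiction. □

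We refer to $a$ as the *color* of the edges of $\sigma_a$. Every cloud $z$ occurs in exactly $\ell$ links $(y,z)$, one of them being $(z,z)$.

Since there are no 4-cycles, two clouds share at most one site. Moreover, *clouds which pairwise share a site all share one site*. Indeed, if two of them share $\omega$ and a third is not adjacent to $\omega$, the three shared sites are distinct and give a 6-cycle.

Assume $100L/\ln N\le\lambda\le\lambda_0$, and set
$$\tau=\Bigl\lfloor\frac{\lambda\ln N}{100L}\Bigr\rfloor\ge1,\qquad b=100\tau,\qquad Q=q^b,\qquad n=sb,\qquad k=bN,\qquad m=nN=sk .$$
Then
$$Q^{-L}\le N,\qquad q^{-\tau}\ge N^{1/(200L)},\qquad b\le\lambda_0\ln N. \tag{3}$$
All asymptotic statements below refer to $N\to\infty$ and are uniform in λ.

Every cloud consists of $n$ data points. The *level* of two different clouds is
$$\mathrm{lev}(y,z)=\begin{cases}\min\{L,\,a+a'\}&\text{if }\sigma_a(y)=\sigma_{a'}(z),\\ L&\text{if they share no site,}\end{cases}$$
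and $\mathrm{lev}(y,y)=0$. Different clouds have level at least 1, because $a\ne a'$. At most $L^2$ clouds have level less than $L$ from a given cloud. Points inherit levels from their clouds, and we define
$$d_{jj'}=Q^{-\mathrm{lev}(j,j')}\qquad(j\ne j').$$
By (3), these entries lie in $[1,N]$.

**Theorem 4** *This matrix satisfies $\mathrm{OPT}(D)\le(L^2+2)(1+\lambda_0)\,m/4$.*

**Proof:** Index the prototypes by pairs $(\omega,t)$, where $\omega$ is a site and $0\le t<b$. A point of cloud $y$ gives rank $ab+t$ to $(\sigma_a(y),t)$, for all $a<L$ and $t<b$. It ranks the other prototypes arbitrarily.

Consider $i=(\omega,t)$, and call the $Ln$ points of the clouds adjacent to $\omega$ attached. We have $S_i\ge nq^t$, and two attached points satisfy $h_{ij}h_{ij'}d_{jj'}\le q^{2t}$. Such pairs contribute at most $L^2nq^t$ to $4E$. All other pairs contribute at most $2Q^{-L}\sum_{j\text{ not attached}}h_{ij}$, and these weights belong to ranks of at least $Lb$. Summing over $i$ gives $4E\le(L^2+2)m/(1-q)$. □

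### Structure of Good Rankings

Call a ranking *good* if $E(\kappa,D)\le mq^{-\tau/2}$. Although this permits a polynomial loss, good rankings must reproduce most links. To state this, split the cost among the points:
$$c_j=\sum_i\frac{h_{ij}}{S_i}\sum_{j'}h_{ij'}d_{jj'},\qquad\sum_jc_j=4E(\kappa,D).$$
Choose an arbitrary *representative* $j_y$ in every cloud $y$. We use the following terms.

- A cloud $y$ is *cheap* if $c_{j_y}<q^{-\tau}/(2L^2n)$.
- A cloud $y$ *uses* prototype $i$ if $y$ is cheap and $k_{ij_y}<\ell b-\tau$.
- For every prototype $i$, fix a point which attains $\mu_i=\min_jk_{ij}$. The cloud of this point is the *home* of $i$.
- A prototype with home $z$ is *full* if its users are exactly the $\ell$ clouds $y$ for which $(y,z)$ is a link.

**Theorem 5** *For large $N$, every good ranking and every choice of representatives satisfy the following.*

*(a) All but $o(N)$ clouds are cheap.*

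*(b) All but $0.02k$ prototypes are full. A full prototype has $S_i\le2L^2n$.*

*(c) Let $z$ be cheap. If $k_{ij_z}<0.99b$, then $z$ is the home of $i$. If $k_{ij_z}<0.4b$, then $k_{ij}>0.4b$ for all points $j$ outside $z$.*

**Proof:** By Markov's inequality, at most $8L^2n^2q^{\tau/2}N$ clouds are not cheap. This is $o(N)$ by (3), which proves (a).

Suppose that $y$ uses $i$, and write $j=j_y$. We claim that
$$S_i\le2L^2n\,q^{\mu_i}. \tag{4}$$
The points at level less than $L$ from $j$ have total weight at most $L^2nq^{\mu_i}$ in $S_i$. If (4) failed, the points at level $L$ would carry half of $S_i$. This would give $c_j\ge Q^{\ell-L}/2\ge q^{-\tau}/2$, although $y$ is cheap.

By (4), every $j'\ne j$ satisfies
$$c_j\ge\frac{q^{\,k_{ij}+k_{ij'}-\mu_i-b\,\mathrm{lev}(j,j')}}{2L^2n}.$$
Since $y$ is cheap, we obtain
$$b\,\mathrm{lev}(j,j')<k_{ij}+k_{ij'}-\mu_i+\tau, \tag{5}$$
which trivially holds for $j'=j$ as well. If $z$ is the home of $i$, the point $j'$ attaining $\mu_i$ gives
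$$b\,\mathrm{lev}(y,z)<k_{ij_y}+\tau. \tag{6}$$
As $\tau=0.01b$ and different clouds have level at least 1, the two parts of (c) follow from (6) and (5), respectively.

Now consider all users of a prototype $i$ with home $z$. By (6), they have level at most $\ell-1$ from $z$. By (5), they have level less than $2\ell=L$ from each other. Thus $z$ and all users share a site. Let $a_0$ be the color of $z$ at this site. The users other than $z$ have distinct colors $a\ne a_0$ with $a+a_0\le\ell-1$. There are $\ell-1$ such colors if $a_0=0$, and at most $\ell-2$ otherwise. Hence a prototype has at most $\ell$ users, and it has exactly $\ell$ users only if it is full.

Every cheap cloud uses $\ell b-\tau$ prototypes. So the number of full prototypes is at least
$$(N-o(N))(\ell b-\tau)-(\ell-1)k=0.99k-o(k).$$
Together with (4), this proves (b). □

### Good Rankings in Euclidean Space

Let $x^1,\dots,x^m$ be arbitrary Euclidean vectors. Choose a vector $\xi$ and the representatives jointly so as to minimize $\sum_y\|x^{j_y}-\xi\|$. After a translation, $\xi=0$. Then $R_y=\|x^{j_y}\|$ is the smallest norm in cloud $y$. Further, 0 is a geometric median of the representatives. The subgradient condition therefore provides vectors $u_y$ with
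$$\|u_y\|\le1,\qquad x^{j_y}=R_yu_y,\qquad\sum_yu_y=0 .$$

Let $R$ be a median of the numbers $R_y$, so that at least half of the clouds have $R_y\le R$ and at least half have $R_y\ge R$. The case $R=0$ is allowed. Given a ranking with centroids $w^i$, call prototype $i$ *central* if $\|w^i\|\le\varepsilon R$.

We first consider moving a prototype to the origin. If this does not pay off, almost all prototypes must already be close to it.

**Theorem 6** *Assume that $N$ is large and that $\kappa$ is good for $D$ and stable for the vectors $x^j$. Then at most $N/100$ clouds are the home of a full prototype which is not central.*

**Proof:** Let $Y$ be the set of these clouds, and assume $Y\ne\emptyset$. For $z\in Y$, choose such a prototype $i(z)$ and put $v_z=w^{i(z)}/\|w^{i(z)}\|$. For $z\notin Y$, put $v_z=0$. Let $i^*$ be a chosen prototype of smallest norm. This norm is positive.

Call a link $(y,z)$ with $z\in Y$ *weak* if
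$$\|x^{j_y}-w^{i(z)}\|^2>\|x^{j_y}\|^2+\tfrac12\|w^{i(z)}\|^2 .$$
Let $T$ be the number of clouds $y$ which have a weak link $(y,z)$ and do not use $i^*$.

Move $i^*$ to the origin. Since $w^{i^*}$ is a centroid, this increases $F$ by exactly
$$S_{i^*}\|w^{i^*}\|^2\le2L^2n\|w^{i^*}\|^2 .$$
For each of the $T$ clouds $y$, pick one weak link $(y,z)$. The cloud $y$ uses the full prototype $i(z)$, so it is cheap, and it does not use $i^*$. Hence $k_{i(z)j_y}<\ell b-\tau\le k_{i^*j_y}$. Exchanging these two ranks at $j_y$ now decreases $F$ by at least $(1-q)Q^\ell\|w^{i^*}\|^2/2$. Stability and (3) yield
$$T\le4L^2n(1+\lambda_0)Q^{-\ell}=O(\sqrt N\ln N).$$
Thus there are at most $\ell(T+\ell)=o(N)$ weak links.

If a link $(y,z)$ with $z\in Y$ is not weak, expanding the square gives
$$R_y\langle u_y,v_z\rangle\ge\tfrac14\|w^{i(z)}\|>\tfrac14\varepsilon R .$$
So $\langle u_y,v_z\rangle$ is positive, and it is at least $\varepsilon/4$ if $R_y\le R$.

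Apply (2) in dimension one, to the centered indicator of $\{y:R_y\le R\}$ and the indicator of $Y$. This shows that at least $\ell|Y|/2-2\sqrt\ell N$ links $(y,z)$ have $R_y\le R$ and $z\in Y$. Every weak link has $\langle u_y,v_z\rangle\ge-1$. A second application of (2), now to the vectors $u_y$ and $v_z$, gives
$$\frac\varepsilon4\Bigl(\frac{\ell|Y|}2-2\sqrt\ell N\Bigr)-o(N)\le2\sqrt\ell N .$$
For large $N$, it follows that $|Y|\le20N/(\varepsilon\sqrt\ell)\le N/100$. □

A crowd of central prototypes is wasteful, however: one of them can be moved to a data point with profit. This gives the main result.

**Theorem 7** *For every integer $s\ge2$ and every $\lambda_0>0$, there are constants $c,C_0>0$ and infinitely many $N$ with the following property. For every λ with $C_0/\ln N\le\lambda\le\lambda_0$, there are a number of prototypes $k$ with $N\le k\le\lambda_0N\ln N$ and a dissimilarity matrix $D$ on $m=sk$ points, with off-diagonal entries in $[1,m]$, such that*
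$$E(\kappa,D)\ge m^c\cdot\mathrm{OPT}(D)$$
*for every ranking $\kappa$ which is stable for some Euclidean vectors $x^1,\dots,x^m$, not all equal. In particular, this holds for every optimal ranking of every nonzero Euclidean $m\times m$ matrix.*

**Proof:** Take the matrix constructed above, with $C_0=100L$ and $c=1/(500L)$. By Theorem 4 and (3), a ranking which is not good exceeds the optimum by a factor $\Omega(N^{1/(400L)})$. For large $N$, this is at least $m^c$. It remains to refute the assumption that $\kappa$ is both good and stable. We choose the origin, the representatives and $R$ as above.

*Counting central prototypes.* Let $Y$ be the set from Theorem 6. At least $0.98N$ clouds are cheap and lie outside $Y$. For such a cloud $z$, the first $0.99b$ prototypes of $j_z$ have home $z$ by Theorem 5(c). So these sets of prototypes are disjoint, and their full members are central. By Theorem 5(b), the set $\mathcal C$ of all central prototypes has size
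$$K\ge0.98\cdot0.99\,k-0.02k\ge0.95k .$$
Let $\mathcal C'$ consist of those $i\in\mathcal C$ for which $k_{ij_z}<0.4b$ for some cheap cloud $z$ with $R_z\ge R$. In the same way,
$$|\mathcal C'|\ge0.48\cdot0.4\,k-0.02k\ge k/6 .$$

*Choice of the target.* Call a point $j$ *outer* if $\|x^j\|\ge R$. Put $H_j=\max_{i\in\mathcal C}h_{ij}$, so that $H_j\ge q^{k-K}$. Let $j^*$ maximize $H_j\|x^j\|^2$ among the outer points, and let $M$ be the maximum. A point of largest norm is outer and nonzero. Therefore $M>0$, and
$$\|x^j\|^2\le Mq^{K-k}\qquad\text{for all }j. \tag{7}$$

We also claim that
$$\max\{\|x^j\|,R\}^2\sum_{i\in\mathcal C'}h_{ij}\le(1+\lambda_0)M\qquad\text{for all }j. \tag{8}$$
The sum consists of distinct powers of $q$, so it is at most $1+\lambda_0$ times its largest term. This proves (8) for outer points. Any other point lies outside all clouds with $R_z\ge R$. By Theorem 5(c), it has $h_{ij}\le q^{0.4b}$ for all $i\in\mathcal C'$. On the other hand, since $\mathcal C'\neq\emptyset$, some outer representative has $H_{j_z}\ge q^{0.4b}$. Thus $q^{0.4b}R^2\le M$, and (8) follows.

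*Relocation.* For $i\in\mathcal C'$, consider the following modification. Prototype $i$ is moved to $x^{j^*}$. Every point keeps its ranks outside $\mathcal C$ and its relative order of $\mathcal C\setminus\{i\}$. The point $j^*$ places $i$ first within $\mathcal C$, and all other points place it last within $\mathcal C$.

Fix a point $j$. Let $\pi_0<\dots<\pi_{K-1}$ be the ranks which it gives to $\mathcal C$, and let $e_0\le\dots\le e_{K-1}$ be the corresponding squared distances before the move. Let $t$ be the position of $i$ in this list.

For $j=j^*$, the change of its share of $F$ is, with $e_{-1}=0$,
$$\sum_{r=0}^tq^{\pi_r}(e_{r-1}-e_r)\le-H_{j^*}e_0\le-(1-\varepsilon)^2M .$$
For $j\ne j^*$, the change is
$$\sum_{r=t}^{K-2}q^{\pi_r}(e_{r+1}-e_r)+q^{\pi_{K-1}}\bigl(\|x^j-x^{j^*}\|^2-e_{K-1}\bigr)\le h_{ij}(e_{K-1}-e_0)+4q^{2K-k-1}M ,$$
where we used $\pi_{K-1}\ge K-1$ and (7). Central prototypes have norm at most $\varepsilon R$, so
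$$e_{K-1}-e_0\le4\varepsilon R\|x^j\|+\varepsilon^2R^2\le5\varepsilon\max\{\|x^j\|,R\}^2 .$$

Sum over all points and average over $i\in\mathcal C'$. By (8) and $m/|\mathcal C'|\le6s$, the average change of $F$ is at most
$$\Bigl(-(1-\varepsilon)^2+30\,\varepsilon s(1+\lambda_0)+4mq^{0.9k-1}\Bigr)M\le\bigl(-0.98+0.3+o(1)\bigr)M<0 .$$
So the relocation of some prototype decreases $F$, which contradicts stability. □

Since $\ln m\sim\ln N$, Theorems 1 and 7 locate the critical neighborhood range at $\Theta(1/\ln m)$, for dissimilarities in $[1,m]$ and a fixed ratio $m/k$. Below this range, the spread transformation is nearly lossless. Above it, and up to $\lambda_0$, there are data for which every Euclidean embedding loses a power of $m$. The k-means optima of the same data are preserved exactly by [15].

## 5 Metric Data

The matrices of Section 4 violate the triangle inequality badly, and this is unavoidable. If $\sqrt{d_{jj'}}$ is a metric, Bourgain's embedding [1] loses only a factor $O(\log^2m)$. Mendel and Naor [11] obtain polylogarithmic factors for monotone clustering problems by means of dominating ultrametrics. If the embedding may depend on an optimal solution, as it may in Theorem 7, a constant factor is possible. The proof passes to prototypes located at data points, a standard step for metric data [14].

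**Theorem 8** *For every $\lambda_0>0$, there is a constant $A$ such that the following holds for all $\lambda\le\lambda_0$, all $k$ and all $m\ge2$. If $\rho(j,j')=\sqrt{d_{jj'}}$ is a metric, then there is a Euclidean matrix $D'$ with $D'\ge D$ entrywise and $\mathrm{OPT}(D')\le A\cdot\mathrm{OPT}(D)$. Consequently, every optimal ranking $\kappa$ for $D'$ satisfies $E(\kappa,D)\le A\cdot\mathrm{OPT}(D)$.*

**Proof:** Take the weights $h_{ij}$ of an optimal ranking for $D$. For every $i$, choose a data point $z_i$ which minimizes $\sum_jh_{ij}\rho(j,z_i)^2$. Averaging over candidates $j'$ with weights $h_{ij'}/S_i$ shows
$$\sum_{i,j}h_{ij}\rho(j,z_i)^2\le4\,\mathrm{OPT}(D). \tag{9}$$
Choose an integer $B\ge1$ such that $\Gamma=8B+5$ satisfies $\Gamma^2e^{-B/\lambda_0}\le1/2$. For $a\in\mathbb Z$, let $t_a=\Gamma^at_0$, where $t_0>0$ is smaller than all nonzero distances.

*The embedding.* We construct successively coarser partitions $\mathcal P_0,\mathcal P_1,\dots$ such that the parts of $\mathcal P_a$ have diameter at most $t_a$. The partition $\mathcal P_0$ consists of singletons. A part of $\mathcal P_a$ is *occupied* if it contains some $z_i$. Two parts are *adjacent* if they contain points at distance at most $t_a$.

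In the adjacency graph of the occupied parts, choose a maximal set of leaders with pairwise graph distances greater than $2B$. Each occupied part joins the group of a nearest leader. An unoccupied part joins the group of an adjacent occupied part if there is one, and stays alone otherwise. The unions of the groups form $\mathcal P_{a+1}$. Two parts of a group are connected by at most $4B+2$ adjacencies, so the new diameters are at most $\Gamma t_a$. Eventually, only one part remains.

For $j\ne j'$, put $u(j,j')=t_a$, where $a$ is the first index at which the points share a part. Then $u\ge\rho$ is an ultrametric. The matrix $D'=u^2$ is a nonnegative combination of the indicators of lying in different parts of $\mathcal P_a$. Each indicator is Euclidean, being realized on the vertices of a simplex. So $D'$ is Euclidean.

*Growth of the parts.* Fix a point $j$. Let $g_a$ count the indices $i$ for which $z_i$ lies in the part of $j$ in $\mathcal P_a$. Let $f_a$ count those with $\rho(j,z_i)\le t_a$. We claim that
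$$g_{a+1}\ge\min\{g_a+B,\ f_{a-1}\}\qquad(a\ge0). \tag{10}$$
If the part of $j$ in $\mathcal P_a$ is unoccupied, then $f_{a-1}=0$. This follows from the previous merging step, or from the choice of $t_0$ if $a=0$. If the part is occupied, its group contains the graph ball of radius $B$ around its leader. If this ball is a whole connected component, then $g_{a+1}\ge f_a\ge f_{a-1}$. Otherwise it contains at least $B+1$ occupied parts, and $g_{a+1}\ge g_a+B$.

*The cost.* Put $T(g)=\sum_{g\le r<k}q^r$ and $\psi_a=t_{a+1}^2T(g_a)$. Only finitely many $\psi_a$ are nonzero. We have $\psi_0=t_1^2T(f_{-2})$. Since $T(g+B)\le q^BT(g)$, inequality (10) gives
$$\psi_{a+1}\le\tfrac12\psi_a+t_{a+2}^2T(f_{a-1}).$$
Let $u_0\le\dots\le u_{k-1}$ and $\rho_0\le\dots\le\rho_{k-1}$ be the sorted distances from $j$ to the $z_i$ in the two metrics. A nonzero $u_r$ equals $t_{a+1}$ for some $a\ge0$ with $g_a\le r$. Moreover, $f_a\le r$ holds exactly if $t_a<\rho_r$. Hence
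$$\sum_rq^ru_r^2\le\sum_{a\ge0}\psi_a\le2\Gamma^6\sum_{a\ge-2}t_a^2T(f_a)\le4\Gamma^6\sum_rq^r\rho_r^2\le4\Gamma^6\sum_ih_{ij}\rho(j,z_i)^2 .$$

Let $\kappa'$ be the ranking in which every point sorts the $z_i$ by $u$, and let $h'_{ij}$ be its weights. From $u(j,j')^2\le u(j,z_i)^2+u(j',z_i)^2$ and (9), we obtain
$$E(\kappa',D')\le\frac12\sum_{i,j}h'_{ij}\,u(j,z_i)^2\le8\Gamma^6\,\mathrm{OPT}(D).$$
So we can take $A=8\Gamma^6$. The last assertion follows because $E$ is monotone in the matrix entries. □

## 6 Discussion

The cluster preserving embedding of k-means has no counterpart for NG on general dissimilarities. For entries in $[1,m]$ and a fixed ratio $m/k$, the logarithmic range found by Hammer and Hasenfuss is optimal up to a constant factor among all Euclidean embeddings. The lower bound covers eigenvalue corrections, positive semidefinite kernels and learned representations alike, since it makes no assumption on how the vectors are obtained. In this sense, the relational cost function can express neighborhood structures which no Euclidean optimum on the same points has. For metric data and bounded λ, a constant factor is attainable, although Theorem 2 shows that the spread transformation does not attain it.

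The results have several limits. They concern the NG cost at a given range λ, and not the quantization error after annealing λ to zero. Theorem 7 covers all stable rankings, but not all fixed points of batch NG. Its exponent is very small and we have not optimized it, so it says little about data sets of practical size. Theorem 8 is an existence statement, since its embedding is built from an optimal ranking. We leave open the optimal exponent, the case in which $k$ is much smaller than $m$, and the corresponding questions for self-organizing maps.
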